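\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{note}{Note}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sat}{\mathrm{Sat}}

\title{The Sharp Round Complexity of Distributed Maximal Independent Set on Scale-Free Inhomogeneous Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distributed maximal independent set (MIS) problem on $n$-vertex inhomogeneous random graphs whose weights follow a power law with a fixed exponent $\beta$. Heydari, Taheri and Kavousi gave a bound of $O(\log^{2/3}n)$ rounds for these graphs. We prove that for every $\beta>2$ the round complexity is
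\[
(1+o(1))\,\frac{\ln\ln n}{\ln\ln\ln n}.
\]
The upper bound is attained by a deterministic algorithm with $O(\log n)$-bit messages, which is correct with high probability (w.h.p.) over the graph. The lower bound holds for randomized algorithms with unbounded messages: with at most $\ln\ln n/\ln\ln\ln n$ rounds, their success probability is at most $\exp(-n^{1-o(1)})$. Both bounds also hold for Erd\H{o}s--R\'enyi graphs of constant average degree. For $1<\beta\le2$, we show that $O(1)$ rounds with unbounded messages suffice w.h.p.
\end{abstract}

\section{Introduction}

\subsection{Scale-free networks}
A network is called scale-free when the fraction of its vertices with degree $k$ decays like $k^{-\beta}$. A standard model for such networks is the inhomogeneous random graph \cite{FK15,Hof17}, which includes the model of Chung and Lu \cite{CL02}. Each vertex $v$ has a weight $w_v$, the weights follow a power law, and each pair $uv$ is joined independently with probability of order $\min\{1,w_uw_v/n\}$. The average degree is bounded when $\beta>2$, but the maximum degree is polynomial in $n$. For $\beta<3$ the heaviest vertices also form a dense core. Algorithms whose running time is governed by the maximum degree or the arboricity are therefore poorly suited to these graphs.

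\subsection{Distributed MIS}
The algorithms of Luby \cite{Lub86} and of Alon, Babai and Itai \cite{ABI86} find an MIS of any graph in $O(\log n)$ rounds. Khoury and Schild \cite{KS26} recently showed that $\Omega(\log n/\log\log n)$ rounds are needed in the worst case. On graphs of arboricity $a$, Ghaffari \cite{Gha16}, building on the shattering method of Barenboim et al.\ \cite{BEPS16}, obtained $O(\log a+\sqrt{\log n})$ rounds. On trees the deterministic complexity is $\Theta(\log n/\log\log n)$, by results of Barenboim and Elkin \cite{BE10} and of Balliu, Brandt, Kuhn and Olivetti \cite{BBKO22}.

Heydari, Taheri and Kavousi \cite{HTK18} studied MIS on inhomogeneous random graphs with power-law weights, and their strongest bound for general $\beta$ is $O(\log^{2/3}n)$. For $\beta\ge3$ it rests on an estimate of the arboricity, which gives $O(\sqrt{\log n})$ when combined with \cite{Gha16}. For $\beta<3$ they argue that $O(\log\log n)$ rounds suffice because the diameter is of that order. When $2<\beta<3$, however, this is the order of typical distances, and the diameter is larger (Note~\ref{note:diam}). They give no lower bound.

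The closest later work is that of Maus, Ruff, Simons and Skretas \cite{MRSS26} on a different scale-free model, the threshold hyperbolic random graph with exponent in $(2,3)$. They give randomized algorithms with $\tilde O(\log^{5/3}\log n)$ rounds in the LOCAL model and $\tilde O(\log^{3}\log n)$ rounds in the CONGEST model. They also prove an $\Omega(\log\log n/\log\log\log n)$ lower bound by locating regular trees in the graph. Their arguments rely on the hyperbolic geometry. We follow the same overall plan, with shattering for the upper bound and embedded trees for the lower bound. Both halves need further ideas for the bounds to meet in the leading constant.

\subsection{Contributions}
Write $L=\ln\ln n$. We prove the following for inhomogeneous random graphs with power-law weights and a fixed exponent $\beta$.
\begin{itemize}
\item For $\beta>2$, a deterministic CONGEST algorithm computes an MIS w.h.p.\ in
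\[
\frac{L}{\ln L-4\ln\ln L}+O\Big(\frac{L}{\ln^2L}\Big)
\]
rounds (Theorem~\ref{thm:upper}). The only global parameter it needs is $n$.
\item For $\beta>2$, every randomized LOCAL algorithm with at most
\[
\frac{L}{\ln L-\ln\ln L+2}
\]
rounds succeeds with probability at most $\exp(-n^{1-o(1)})$ (Theorem~\ref{thm:lower}). If the graph has a giant component, the algorithm fails there too, except with probability $o(1)$ (Corollary~\ref{cor:giant}).
\item For $1<\beta\le2$, an MIS can be computed w.h.p.\ in $O(1)$ LOCAL rounds (Theorem~\ref{thm:dense}).
\end{itemize}
Thus for every $\beta>2$, in both models and with or without randomness, the least number of rounds in which an MIS can be computed w.h.p.\ is
\[
\frac{L}{\ln L}\Big(1+\Theta\Big(\frac{\ln\ln L}{\ln L}\Big)\Big).
\]
In particular, the LOCAL complexity has a transition at $\beta=2$ and none at $\beta=3$.

The new ingredient in the algorithm is a partition of the vertices by a discounted count of non-backtracking walks. It replaces the degree peeling of \cite{BE10}. For the lower bound we give a short, self-contained version of the argument of \cite{BBKO22}, with an explicit failure probability. Other borrowed ideas are credited where they are used.

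\subsection{Structure of the paper}
Section~\ref{sec:pre} fixes the models and collects the tools. Section~\ref{sec:upper} presents the algorithm for $\beta>2$, and Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:dense} treats $\beta\le2$. Section~\ref{sec:end} closes with open questions.

\section{Preliminaries}\label{sec:pre}
The network is a simple graph $G=(V,E)$ with $V=\{1,\dots,n\}$. The vertices have distinct $O(\log n)$-bit identifiers, which are arbitrary but fixed before the edges are drawn. Initially a vertex knows $n$, its own identifier and those of its neighbors, and it addresses its neighbors by their identifiers. In each synchronous round it may send one message to each neighbor. Messages are unbounded in the LOCAL model and have $O(\log n)$ bits in the CONGEST model.

Probabilities are taken over the graph and over any random bits of the algorithm. An event holds w.h.p.\ if its probability is $1-n^{-\Omega(1)}$. All parameters of the random graph are constants, and $n$ is sufficiently large throughout. We write $G[S]$ for the subgraph induced by $S$. The \emph{cycle rank} of a connected graph with $k$ vertices and $m$ edges is $m-k+1$.

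\begin{definition}[Maximal independent set]
A set of vertices is an MIS if it spans no edge and every vertex outside it has a neighbor in it.
\end{definition}

\begin{definition}[Inhomogeneous random graph]\label{def:irg}
Let $w_1,\dots,w_n\ge1$ be weights and let $0<c_1\le1\le c_2$ be constants. Each pair $uv$ is an edge independently with a probability $p_{uv}$ that satisfies
\[
c_1\min\{1,w_uw_v/n\}\le p_{uv}\le c_2\,w_uw_v/n .
\]
\end{definition}

\begin{definition}[Power-law weights]\label{def:pl}
The weights follow a power law with exponent $\beta>1$ if, for some constant $\alpha$ and all $i$,
\[
(n/i)^{1/(\beta-1)}\le w_i\le\alpha\,(n/i)^{1/(\beta-1)} .
\]
The resulting random graph is denoted by $G_{sf}(\beta)$.
\end{definition}

This is the model analyzed in \cite{HTK18} (see Relation (1) there), with the weights listed in decreasing order. We have rescaled the weights by a constant, which only affects $c_1$ and $c_2$. For $\beta>2$ we use only the following property.

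\begin{definition}[Sparse graph]\label{def:sparse}
An inhomogeneous random graph is \emph{sparse} if there are constants $A\ge1$ and $\sigma>0$ such that $\sum_vw_v\le An$ and $\max_vw_v\le n^{1-\sigma}$.
\end{definition}

\begin{note}
The graph $G_{sf}(\beta)$ is sparse for every $\beta>2$, because then $1/(\beta-1)<1$. So is the Erd\H{o}s--R\'enyi graph $G(n,c/n)$ for every constant $c>0$.
\end{note}

In a sparse graph, call $u$ \emph{light} if $w_u\le2A$. At least $n/2$ vertices are light. For light $u$ and every $v\neq u$,
\begin{equation}\label{eq:light}
\frac{c_1w_v}{n}\le p_{uv}\le\frac{2Ac_2w_v}{n}\le\frac12 .
\end{equation}
Hence $\prod_{v\ne u}(1-p_{uv})\ge\exp(-2\sum_{v\ne u}p_{uv})\ge q$, where $q=\exp(-4A^2c_2)$. It follows that for any given tree on $s\ge1$ light vertices,
\begin{equation}\label{eq:tree}
\Pr[\text{the tree is a connected component of }G]\ge(c_1/n)^{s-1}q^s .
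\end{equation}

We also need a standard martingale estimate.

\begin{lemma}\label{lem:conc}
Let $G$ be sparse. Fix a family of trees on subsets of $V$, let $Z$ be the number of components of $G$ that belong to the family, and let $\mu=\E Z$. Then
\[
\Pr[Z\le\mu/2]\le\exp\Big(-\frac{\mu^2}{64c_2A^2n}\Big).
\]
\end{lemma}
\begin{proof}
Adding or deleting an edge changes $Z$ by at most $2$. Reveal the pairs one at a time. The increment of the Doob martingale of $Z$ at the pair $e$ is $(\mathbf 1_{e\in E}-p_e)h_e$, where $|h_e|\le2$ and $h_e$ depends only on earlier pairs. Since $e^x\le1+x+x^2$ for $|x|\le1$, for $0\le\theta\le1/2$ we get
\[
\E e^{\theta(\mu-Z)}\le\prod_e(1+4\theta^2p_e)\le\exp(4\theta^2c_2A^2n).
\]
Apply Markov's inequality with $\theta=\mu/(16c_2A^2n)\le1/2$.
\end{proof}

The only distributed algorithm that we use without proof is the following.

\begin{theorem}[\cite{BEK14,BEG22}]\label{thm:color}
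Suppose that all vertices know an upper bound $D$ on the maximum degree. Then a proper coloring with $D+1$ colors can be computed deterministically in $O(D+\log^*n)$ CONGEST rounds.
\end{theorem}

\section{Computing an MIS in $(1+o(1))\frac{\ln\ln n}{\ln\ln\ln n}$ rounds}\label{sec:upper}
In this section $G$ is sparse, and the algorithm uses the parameters
\begin{equation}\label{eq:par}
d=\Big\lceil\frac{L}{\ln^3L}\Big\rceil,\qquad T=\Big\lceil\frac{L}{\ln L-4\ln\ln L}\Big\rceil .
\end{equation}
It has three phases. After the first, the undecided vertices of degree greater than $d$ form small components with few cycles. The second phase splits the undecided vertices into $O(\log d)$ classes, each inducing a graph of maximum degree $O(d)$. The third colors the classes and completes the MIS greedily. Almost all of the time is spent in the second phase.

In Phase I, every vertex of degree one joins the independent set, unless its neighbor also has degree one and has a smaller identifier. The vertices that join and their neighbors become \emph{decided}. Note that
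\begin{equation}\label{eq:noleaf}
\text{no undecided vertex has a neighbor of degree one in $G$.}
\end{equation}
This is one parallel step of the leaf rule of Karp and Sipser \cite{KS81}. Removing hubs through their low-degree neighbors is also a step in \cite{DDMP26,MRSS26}. Let $H$ be the subgraph induced by the undecided vertices whose degree in $G$ exceeds $d$.

To analyze $H$, put $\gamma=q/8$, $\lambda=\gamma c_1/4$ and $C=2ec_2/\lambda^2>1$. For $S\subseteq V$, let $\theta_S$ be the expected number of spanning trees of $G[S]$. Let $\mathcal E_S$ be the event that $G-S$ has at least $\gamma n$ isolated light vertices and that none of its isolated light vertices has exactly one neighbor in $S$. This event is independent of $G[S]$. A set of large weight is more likely to be connected, but the next lemma shows that its chance of surviving Phase I falls faster.

\begin{lemma}\label{lem:set}
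Let $S\subseteq V$ have size $k$, where $1\le k\le\lceil\ln n\rceil$, and total weight $W$. Then
\[
\Pr[\mathcal E_S]\le e^{-2\lambda W}\qquad\text{and}\qquad\theta_S\le\binom nk^{-1}nC^ke^{\lambda W}.
\]
\end{lemma}
\begin{proof}
We have $W\le kn^{1-\sigma}=o(n)$. By \eqref{eq:light}, a light vertex $u\notin S$ has exactly one neighbor in $S$ with probability at least
\[
\Big(\sum_{v\in S}p_{uv}\Big)\Big(1-\sum_{v\in S}p_{uv}\Big)\ge\frac{c_1W}{2n}.
\]
These events are independent for different $u$, and they are independent of $G-S$. Conditioning on $G-S$ gives $\Pr[\mathcal E_S]\le\exp(-\gamma c_1W/2)=e^{-2\lambda W}$.

By the weighted Cayley formula, the sum of $\prod_{uv}w_uw_v$ over all trees on $S$, with the product taken over the edges of the tree, equals $W^{k-2}\prod_{v\in S}w_v$. We have $\prod_{v\in S}w_v\le(W/k)^k$, and $x^2\le2\lambda^{-2}e^{\lambda x}$ for $x\ge0$. Therefore
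\[
\theta_S\le\Big(\frac{c_2}{n}\Big)^{k-1}W^{k-2}\Big(\frac Wk\Big)^k
\le n\Big(\frac{c_2k}{n}\Big)^k\Big(\frac Wk\Big)^{2k}
\le n\Big(\frac{2c_2k}{\lambda^2n}\Big)^ke^{\lambda W}.
\]
The second claim now follows from $\binom nk\le(en/k)^k$.
\end{proof}

\begin{theorem}\label{thm:shatter}
For every constant $b>0$ there is a constant $r$ such that, with probability $1-O(n^{-b})$, every component of $H$ has at most $\ln n$ vertices and cycle rank less than $r$.
\end{theorem}
\begin{proof}
Let $k_0=\lceil\ln n\rceil$, and let $\mathcal I$ be the event that $G$ has at least $2\gamma n$ isolated light vertices. By \eqref{eq:tree} with $s=1$, the expected number of such vertices is at least $qn/2=4\gamma n$. Lemma~\ref{lem:conc} gives $\Pr[\mathcal I]=1-e^{-\Omega(n)}$.

Suppose that $\mathcal I$ holds and that $S\subseteq V(H)$ has size at most $k_0$. Then $G-S$ has at least $\gamma n$ isolated light vertices. If one of them had exactly one neighbor in $S$, it would have degree one in $G$, contrary to \eqref{eq:noleaf}. So $\mathcal E_S$ holds.

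\emph{Cycles.} Put $r=\lceil b+2+\ln C\rceil$. If $G[S]$ is connected and has cycle rank at least $r$, then it contains a spanning tree and $r$ further edges. For a set $S$ of weight $W$ this has probability at most $\theta_S(c_2W^2/n)^r$. By Lemma~\ref{lem:set} and independence, the probability that $\mathcal I$ holds and some such $S\subseteq V(H)$ has size at most $k_0$ is at most
\[
\sum_{k=1}^{k_0}nC^k\sup_{W\ge0}\Big(\frac{c_2W^2}{n}\Big)^re^{-\lambda W}
=O\big(k_0\,n^{1+\ln C-r}\big)=O(n^{-b}).
\]

\emph{Size.} Suppose that $\mathcal I$ holds, that there is no set as in the previous paragraph, and that some component of $H$ has at least $k_0$ vertices. This component contains a connected set $S$ of size $k=k_0$, which spans fewer than $k+r$ edges. Let $Y_S$ be the number of edges of $G$ between $S$ and $V\setminus S$. Then $\mathcal E_S$ holds and, since $d\to\infty$,
\[
Y_S\ge dk-2(k+r)\ge dk/2 .
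\]
We bound the probability that a connected $k$-set with these two properties exists. Put $K=(b+1+\ln C)/\lambda$. By Lemma~\ref{lem:set}, the sets of weight $W\ge Kk$ contribute at most
\[
\sum_S\theta_S\Pr[\mathcal E_S]\le nC^ke^{-\lambda Kk}=ne^{-(b+1)k}\le n^{-b}.
\]
For the other sets we use $Y_S$. It is a sum of independent indicators, it is independent of $G[S]$, and its mean is at most $c_2AW$. Hence $\E e^{Y_S}\le e^{2c_2AW}$, and the sets of weight $W<Kk$ contribute at most
\[
\sum_S\theta_S\Pr[Y_S\ge dk/2]\le nC^k\exp\big((\lambda+2c_2A)Kk-dk/2\big)\le n^{-b},
\]
again because $d\to\infty$.

So with probability $1-O(n^{-b})$, all components have at most $k_0-1\le\ln n$ vertices, and the bound on the cycle rank applies to each of them.
\end{proof}

We turn to Phase II. A walk $v_0v_1\dots v_t$ is \emph{non-backtracking} if $v_{i+1}\ne v_{i-1}$ for $0<i<t$. Let $a_t(v)$ be the number of non-backtracking walks of length $t$ in $H$ that start at $v$, so $a_0(v)=1$. For $t\ge1$, let $a_t(v,u)$ be the number of these walks whose first step goes to $u$.

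\begin{lemma}\label{lem:walks}
If the component of $v$ has at most $N$ vertices and cycle rank at most $r$, then $a_t(v)\le N(2r+1)^t$ for all $t$.
\end{lemma}
\begin{proof}
Fix a spanning tree of the component. A non-backtracking walk inside a tree is the unique path between its ends. So a non-backtracking walk from $v$ is determined by its last vertex and the sequence of oriented non-tree edges that it uses. There are at most $2r$ such oriented edges, and hence at most $(2r+1)^t$ sequences of length at most $t$.
\end{proof}

With $h=\lceil\log_2d\rceil+2$, define the \emph{potential} and the \emph{class} of a vertex $v$ of $H$ by
\begin{equation}\label{eq:phi}
\Phi(v)=\sum_{t=0}^Ta_t(v)\,d^{-t},\qquad\kappa(v)=\lfloor\log_2\Phi(v)\rfloor\bmod h .
\end{equation}
The untruncated series is known in network science as a centrality measure \cite{GHN18}. We use it to break symmetry. The potentials of adjacent vertices are within a factor $2d$ of each other, and yet only $O(d)$ neighbors of a vertex can have a potential close to its own.

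\begin{theorem}\label{thm:classes}
Let $d\ge4$ and $T\ge1$ be any integers, and let $H$ be any graph in which $a_{T+1}(v)\le d^{T+1}$ for all $v$. Then each of the $h$ classes defined by \eqref{eq:phi} induces a subgraph of maximum degree at most $4d$.
\end{theorem}
\begin{proof}
Fix $v$. For a neighbor $u$ of $v$, put $\psi(u)=\sum_{t=1}^{T+1}a_t(v,u)d^{-t}$. Summing over the neighbors and using the hypothesis,
\begin{equation}\label{eq:sum}
\sum_u\psi(u)=\Phi(v)-1+a_{T+1}(v)d^{-T-1}\le\Phi(v).
\end{equation}
Consider a non-backtracking walk of length $t$ from $u$. If its first step goes to $v$, delete that step. Otherwise, put $v$ in front of the walk. Both operations are injective and give non-backtracking walks from $v$. Thus $a_t(u)\le a_{t+1}(v,u)+a_{t-1}(v)$, where $a_{-1}(v)=0$. Multiplying by $d^{-t}$ and summing over $0\le t\le T$, we obtain
\begin{equation}\label{eq:edge}
\Phi(u)\le d\,\psi(u)+\Phi(v)/d .
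\end{equation}

By \eqref{eq:sum} and \eqref{eq:edge}, $\Phi(u)\le2d\,\Phi(v)$, and by symmetry $\Phi(v)\le2d\,\Phi(u)$. So the integers $\lfloor\log_2\Phi(u)\rfloor$ and $\lfloor\log_2\Phi(v)\rfloor$ differ by at most $\lceil\log_2d\rceil+1<h$. If $\kappa(u)=\kappa(v)$, these integers are therefore equal, and $\Phi(u)\ge\Phi(v)/2$. Then \eqref{eq:edge} and $d\ge4$ give $\psi(u)\ge\Phi(v)/(4d)$. By \eqref{eq:sum}, this holds for at most $4d$ neighbors $u$.
\end{proof}

We can now prove the upper bound.

\begin{theorem}\label{thm:upper}
There is a deterministic CONGEST algorithm that runs for
\[
\frac{L}{\ln L-4\ln\ln L}+O\Big(\frac{L}{\ln^2L}\Big)=(1+o(1))\frac{\ln\ln n}{\ln\ln\ln n}
\]
rounds and has the following property. On every sparse inhomogeneous random graph, and in particular on $G_{sf}(\beta)$ with $\beta>2$, it outputs an MIS with probability $1-O(n^{-b})$ for every constant $b>0$.
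\end{theorem}
\begin{proof}
Fix $b$ and assume the conclusion of Theorem~\ref{thm:shatter}. Phase I takes $O(1)$ rounds, including the rounds in which each vertex learns which of its neighbors lie in $H$.

By Lemma~\ref{lem:walks}, $a_t(v)\le(2r+1)^t\ln n$. By \eqref{eq:par}, for large $n$,
\[
\Big(\frac d{2r+1}\Big)^{T+1}\ge\Big(\frac L{\ln^4L}\Big)^T\ge e^L=\ln n .
\]
So $H$ satisfies the hypothesis of Theorem~\ref{thm:classes}. For every edge $uv$ of $H$, the counts obey
\begin{equation}\label{eq:rec}
a_1(v,u)=1,\qquad a_{t+1}(v,u)=a_t(u)-a_t(u,v),\qquad a_t(v)=\sum_xa_t(v,x)\qquad(t\ge1),
\end{equation}
where $x$ ranges over the neighbors of $v$ in $H$. In round $t$ of Phase II, the vertex $u$ sends $a_t(u)-a_t(u,v)$ to $v$. This number is at most $d^T\ln n\le n$, so it fits in one message. After at most $T$ rounds every vertex of $H$ knows its class. The undecided vertices outside $H$ have degree at most $d$ and form one additional class. One more round informs the neighbors.

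In Phase III, we run Theorem~\ref{thm:color} with $D=4d$ on all classes in parallel. The pairs (class, color) form a proper coloring of the undecided vertices with $(h+1)(4d+1)=O(d\log d)$ values. We process the values in order, one per round. A vertex with the current value joins the set if none of its neighbors has joined. The result is an MIS of the graph induced by the undecided vertices. No undecided vertex is adjacent to a vertex chosen in Phase I, and every decided vertex was chosen or dominated there. Hence the output is an MIS of $G$.

The total number of rounds is $T+O(d\log d+\log^*n)=T+O(L/\ln^2L)$. On the exceptional graphs, counts are truncated at $n$ and the algorithm is stopped after the same number of rounds.
\end{proof}

Algorithm~\ref{alg:mis} collects the three phases.

\begin{algorithm}[ht]
\caption{MIS on sparse inhomogeneous random graphs}\label{alg:mis}
\begin{algorithmic}
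\State \textbf{Input:} the graph $G$; the parameters $d$, $T$ and $h$ depend only on $n$.
\State \textbf{Output:} a set of vertices that is w.h.p.\ an MIS.
\State \textbf{Phase I}
\State Add the vertices of degree one, breaking ties on isolated edges by identifier.
\State Mark them and their neighbors as decided.
\State \textbf{Phase II}
\State Let $H$ be induced by the undecided vertices of degree greater than $d$ in $G$.
\State Compute $a_1(v),\dots,a_T(v)$ in $H$ by \eqref{eq:rec}, and $\kappa(v)$ by \eqref{eq:phi}.
\State Set $\kappa(v)=h$ for every other undecided vertex.
\State \textbf{Phase III}
\State Color all classes in parallel, with $4d+1$ colors each.
\For{each pair (class, color)}
\State Add the vertices with this pair that have no neighbor in the set.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{A lower bound of $\frac{\ln\ln n}{\ln\ln\ln n}$ rounds}\label{sec:lower}
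We first show that on the $\Delta$-regular tree, every rule of radius $\Delta-2$ violates the MIS conditions at the root with probability at least $\exp(-(3\Delta+3)^\Delta)$. We then show that $G$ contains many labeled trees on which a given algorithm fails.

The first step uses round elimination \cite{BFH16,Bra19}, with the probability thresholds of \cite{BFH16,BBH21}. Two ideas come from Balliu, Brandt, Kuhn and Olivetti: working on an edge-colored tree \cite{BBKO21}, and relaxing MIS by one more self-conflicting label for each eliminated round \cite{BBKO22}. That $\Omega(\Delta)$ rounds are needed on trees is their result. We tie each new label to one edge color, which gives a short proof with the constants that we need.

Let $\Delta\ge2$. Take the infinite $\Delta$-regular tree, with its edges properly colored by $1,\dots,\Delta$. Let $o$ be a root and $o_j$ its neighbor along color $j$. Write $B_t(v)$ for the ball of radius $t$ around $v$. The vertices carry independent, identically distributed labels from a finite set. A \emph{$t$-rule} is an event determined by the labels in $B_t(o)$.

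There is a unique color-preserving automorphism that exchanges $o$ and $o_j$. It is an involution, and it preserves the law of the labels. We write $R^j$ for the image of an event $R$ under this automorphism, so $R^j$ is the rule $R$ evaluated at $o_j$. The complement of $R$ is $\neg R$.

\begin{definition}[Scheme]\label{def:scheme}
Let $0\le k<\Delta$. A \emph{$(k,t)$-scheme} consists of $t$-rules $X_j$ for $1\le j\le k$, and $t$-rules $M_j,U_j,P_j$ with $P_j\subseteq U_j$ for $k<j\le\Delta$. The index $j$ is the \emph{color} of the rule. The \emph{conflicting pairs} of color $j$ are $(X_j,X_j)$ if $j\le k$, and $(M_j,M_j)$ and $(P_j,U_j)$ if $j>k$. Put
\begin{equation}\label{eq:sat}
\Sat=\Big(\bigcup_{j\le k}X_j\Big)\cup\Big(\bigcap_{j>k}M_j\Big)\cup\Big(\bigcap_{j>k}U_j\cap\bigcup_{j>k}P_j\Big).
\end{equation}
The scheme has \emph{error at most $\varepsilon$} if $\Pr[\neg\Sat]\le\varepsilon$ and $\Pr[R\cap Q^j]\le\varepsilon$ for every $j$ and every conflicting pair $(R,Q)$ of color $j$.
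\end{definition}

Along the edge of color $j$, the rule $M_j$ claims that the root is in the set, $U_j$ claims that it is not, and $P_j$ claims in addition that the neighbor is. The rule $X_j$ lets the root escape these requirements by claiming the edge, which at most one endpoint may do.

\begin{lemma}\label{lem:re}
Let $t\ge1$, $k+1<\Delta$ and $\varepsilon>0$. If there is a $(k,t)$-scheme with error at most $\varepsilon$, then there is a $(k+1,t-1)$-scheme with error at most $4\Delta\,\varepsilon^{1/(3\Delta+3)}$.
\end{lemma}
\begin{proof}
We may assume $\varepsilon<1$. Put $\delta=\varepsilon^{1/3}$, $\eta=\delta^{1/(\Delta+1)}$ and $\ell=k+1$, so that $\varepsilon\le\delta\le\eta<1$. Let $\F$ be the $\sigma$-field generated by the labels in $B_{t-1}(o)$. Let $\F_j$ be the one generated by the labels in
\[
B_{t-1}(o)\cup B_{t-1}(o_j)=B_t(o)\cap B_t(o_j).
\]
The field $\F_j$ is invariant under the exchange of $o$ and $o_j$. Since the graph is a tree, two independence properties hold.
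\begin{itemize}
\item[(a)] For $t$-rules $R$ and $Q$, the events $R$ and $Q^j$ are independent given $\F_j$.
\item[(b)] The fields $\F_1,\dots,\F_\Delta$ are independent given $\F$.
\end{itemize}

\emph{Step 1: from vertices to edges.} For each rule $R$ of color $j$ in the scheme, define the $\F_j$-measurable event
\[
\hat R=\{\Pr[R\mid\F_j]\ge\delta\}.
\]
Then $\Pr[R\setminus\hat R]\le\delta$ and $\hat P_j\subseteq\hat U_j$. For a conflicting pair $(R,Q)$ of color $j$, property (a) gives $\varepsilon\ge\Pr[R\cap Q^j]\ge\delta^2\Pr[\hat R\cap\hat Q^j]$. Hence
\begin{equation}\label{eq:conf}
\Pr[\hat R\cap\hat Q^j]\le\delta .
\end{equation}
Let $\widehat\Sat$ be the event \eqref{eq:sat} with each rule $R$ replaced by $\hat R$. The expression \eqref{eq:sat} is monotone in its at most $3\Delta$ rules, so
\begin{equation}\label{eq:hatsat}
\Pr[\neg\widehat\Sat]\le\varepsilon+3\Delta\delta\le4\Delta\delta .
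\end{equation}

\emph{Step 2: merging the rules of color $\ell$.} Define
\[
\hat X_\ell=\hat P_\ell\cup(\hat U_\ell\cap\hat M_\ell)\subseteq\hat U_\ell .
\]
If $\hat X_\ell$ holds at both $o$ and $o_\ell$, then either $\hat P_\ell$ holds at one of them and $\hat U_\ell$ at the other, or $\hat M_\ell$ holds at both. By \eqref{eq:conf} and symmetry,
\begin{equation}\label{eq:newconf}
\Pr[\hat X_\ell\cap(\hat X_\ell)^\ell]\le3\delta .
\end{equation}

\emph{Step 3: from edges to vertices.} For each $\hat R$ among $\hat X_j$ ($j\le\ell$) and $\hat M_j,\hat U_j,\hat P_j$ ($j>\ell$), define the $(t-1)$-rule
\[
R'=\{\Pr[\hat R\mid\F]\ge1-\eta\}.
\]
Since $P'_j\subseteq U'_j$, these rules form an $(\ell,t-1)$-scheme. Let $\Sat'$ be its event \eqref{eq:sat}. We have $\Pr[R'\setminus\hat R]\le\eta$. So by \eqref{eq:conf} and \eqref{eq:newconf}, every conflict in the new scheme has probability at most $2\eta+3\delta\le4\Delta\eta$.

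It remains to bound $\Pr[\neg\Sat']$. Condition on a labeling of $B_{t-1}(o)$ for which $\Sat'$ fails. All probabilities in this paragraph are conditional on it. Each event $\neg\hat X_j$ with $j\le\ell$ has probability at least $\eta$. Put
\[
E_1=\neg\bigcap_{j>\ell}\hat M_j,\qquad E_2=\neg\Big(\bigcap_{j>\ell}\hat U_j\cap\bigcup_{j>\ell}\hat P_j\Big).
\]
Some $M'_j$ fails, so $E_1$ has probability at least $\eta\ge\eta^{\Delta-\ell}$. Either some $U'_j$ fails or all $P'_j$ fail, so by (b), $E_2$ also has probability at least $\eta^{\Delta-\ell}$. The event $\neg\hat X_\ell$ is the disjoint union of
\[
D_1=\neg\hat U_\ell\qquad\text{and}\qquad D_2=\hat U_\ell\cap\neg\hat M_\ell\cap\neg\hat P_\ell .
\]
On $D_1\cap E_1$, the second term of $\widehat\Sat$ fails because of $E_1$, and the third fails because $\hat U_\ell$ does. On $D_2\cap E_2$, the second term fails because $\hat M_\ell$ does, and the third fails because $E_2$ holds and $\hat P_\ell$ fails. The first term fails when $\hat X_1,\dots,\hat X_k$ all fail. By (b), the probability that $\widehat\Sat$ fails is therefore at least
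\[
\eta^k\big(\Pr[D_1]+\Pr[D_2]\big)\eta^{\Delta-\ell}\ge\eta^\Delta .
\]

Removing the conditioning and using \eqref{eq:hatsat}, we get $\Pr[\neg\Sat']\le4\Delta\delta/\eta^\Delta=4\Delta\eta$.
\end{proof}

For a rule $I$, read as ``the root joins the set'', the MIS conditions are violated at the root on the event
\[
\mathrm{Fail}(I)=\Big(I\cap\bigcup_jI^j\Big)\cup\Big(\neg I\cap\bigcap_j\neg I^j\Big).
\]

\begin{theorem}\label{thm:tree}
For every $\Delta\ge2$ and every $(\Delta-2)$-rule $I$,
\[
\Pr[\mathrm{Fail}(I)]\ge\exp\big(-(3\Delta+3)^\Delta\big).
\]
\end{theorem}
\begin{proof}
Let $\varepsilon>0$ be any upper bound on $\Pr[\mathrm{Fail}(I)]$, and put $m=3\Delta+3$. Take $M_j=I$, $U_j=\neg I$ and $P_j=\neg I\cap I^j$. The event $P_j\cap(U_j)^j$ is empty, while $M_j\cap(M_j)^j$ and $\neg\Sat$ are contained in $\mathrm{Fail}(I)$. So this is a $(0,\Delta-1)$-scheme with error at most $\varepsilon$.

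Apply Lemma~\ref{lem:re} $\Delta-1$ times. Since $\sum_{i\ge0}m^{-i}\le2$, we obtain a $(\Delta-1,0)$-scheme with error at most
\[
\varepsilon_*=(4\Delta)^2\,\varepsilon^{1/m^{\Delta-1}}.
\]
Rules of radius $0$ at adjacent vertices are independent, and $P_\Delta\subseteq U_\Delta$. Hence each of the rules $X_1,\dots,X_{\Delta-1},M_\Delta,P_\Delta$ of this scheme has probability at most $\sqrt{\varepsilon_*}$. Their union is $\Sat$, so $1\le\varepsilon_*+(\Delta+1)\sqrt{\varepsilon_*}$, and thus $\varepsilon_*\ge(\Delta+2)^{-2}$. Rearranging gives
\[
\ln(1/\varepsilon)\le2m^{\Delta-1}\ln\big(4\Delta(\Delta+2)\big)\le m^\Delta .\qedhere
\]
\end{proof}

We now transfer this bound to the random graph.

\begin{theorem}\label{thm:lower}
Let $G$ be a sparse inhomogeneous random graph, for example $G_{sf}(\beta)$ with $\beta>2$. Every randomized LOCAL algorithm that runs for at most
\[
\frac{L}{\ln L-\ln\ln L+2}
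\]
rounds outputs an MIS of $G$ with probability at most $\exp(-n^{1-o(1)})$. This holds even if the vertices share random bits and know all the weights and all the probabilities $p_{uv}$.
\end{theorem}
\begin{proof}
Fix all random bits, so that the algorithm is deterministic. The estimates below are uniform in this choice. Let $\tau$ be the integer part of the stated number of rounds, and put
\[
t=\tau+1,\qquad\Delta=t+2,\qquad\Lambda=(3\Delta+3)^\Delta .
\]
Since $\ln(3\Delta+3)=\ln L-\ln\ln L+\ln3+o(1)$, we have
\[
\ln\Lambda=L-(2-\ln3+o(1))\frac{L}{\ln L},\qquad\text{and so}\qquad\Lambda=o(\ln n).
\]

The output of a vertex is a function of the rooted subgraph induced by its ball of radius $t$, including the names of its vertices. Label the $\Delta$-regular tree with independent, uniformly random light vertices of $V$. Let $I$ be the event that the labels in $B_t(o)$ are distinct and that the algorithm, given this labeled ball, puts its root in the set. This is a $t$-rule, so $\Pr[\mathrm{Fail}(I)]\ge e^{-\Lambda}$ by Theorem~\ref{thm:tree}.

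The event $\mathrm{Fail}(I)$ depends only on the labels in $B=B_{t+1}(o)$. The size $s$ of $B$ is at most $\Delta^\Delta$, so $s\ln s\le\Delta^{\Delta+2}\le\Lambda$. Call a labeling of $B$ \emph{bad} if it is injective and lies in $\mathrm{Fail}(I)$. Two labels in $B$ coincide with probability at most $s^2/n\le e^{-\Lambda}/2$. So there are at least $\frac12e^{-\Lambda}(n/2)^s$ bad labelings.

Each bad labeling maps $B$ to a tree on $s$ light vertices, which we call a \emph{bad tree}. Suppose that a bad tree is a component of $G$. Then the image of $o$ and its neighbors have the same labeled balls of radius $t$ in $G$ as in $B$. Their outputs are given by $I,I^1,\dots,I^\Delta$, so the algorithm does not output an MIS.

Let $Z$ be the number of components of $G$ that are bad trees. A tree arises from at most $s!\le s^s$ labelings. By \eqref{eq:tree},
\[
\E Z\ge\frac{e^{-\Lambda}}2\Big(\frac n{2s}\Big)^s\Big(\frac{c_1}n\Big)^{s-1}q^s
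\ge\frac n2\,e^{-\Lambda}\Big(\frac{c_1q}{2s}\Big)^s\ge ne^{-O(\Lambda)}=n^{1-o(1)}.
\]
By Lemma~\ref{lem:conc}, $Z>\E Z/2>0$ except with probability $\exp(-n^{1-o(1)})$.
\end{proof}

The proof locates the errors in small components, but they are not confined there.

\begin{corollary}\label{cor:giant}
In the setting of Theorem~\ref{thm:lower}, fix $\zeta>0$ and call a component \emph{giant} if it has at least $\zeta n$ vertices. The probability that $G$ has a giant component and that the output is an MIS on every giant component is $o(1)$.
\end{corollary}
\begin{proof}
Fix the random bits and keep the notation of the last proof. Obtain $G'$ from $G$ by inserting each missing edge independently with probability $\rho=n^{-5/3}$. The $\chi^2$-divergence of the law of $G'$ from that of $G$ is at most $\prod_e(1+\rho^2/p_e)-1$. This is $O(n^{-1/3})$, because $p_e\ge c_1/n$. So the two laws are at total variation distance $o(1)$.

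With probability $1-o(1)$ we have $Z\ge n^{3/4}$. Condition on a graph $G$ that has this property and has a giant component $\Gamma$. For each component that is a bad tree, fix a bad labeling and mark the image of one vertex at depth $t+1$. Reveal the inserted edges between the marked vertices and $\Gamma$. There is at least one with probability at least $1-\exp(-\rho\zeta n^{7/4})=1-o(1)$. Take the first bad tree that receives one. With probability at least $1-sn\rho=1-o(1)$, no edge is inserted at any of its unmarked vertices.

The marked vertex is at distance at least $t$ from the root and from each neighbor of the root. Their balls of radius $t$ are therefore unchanged, and the algorithm errs in a giant component of $G'$. Returning from $G'$ to $G$, we get
\[
\Pr[\text{the algorithm errs in a giant component of }G]\ge\Pr[G\text{ has a giant component}]-o(1),
\]
uniformly in the random bits. This is the claim.
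\end{proof}

\begin{note}\label{note:diam}
For $\beta>2$, gathering whole components takes $\Omega(\log n)$ rounds. Let $s=\lfloor c\ln n\rfloor$. There are at least $\frac12(n/3)^s$ paths on $s$ light vertices. By \eqref{eq:tree}, the expected number of them that are components is at least $\frac n2(c_1q/3)^s$, which exceeds $n^{3/4}$ for a small constant $c>0$. By Lemma~\ref{lem:conc}, such a component exists w.h.p. Thus the diameter argument of \cite{HTK18} does not apply when $2<\beta<3$. Theorem~\ref{thm:upper} shows that the $O(\log\log n)$ bound asserted there is nevertheless true, and improves on it.
\end{note}

\section{Computing an MIS in $O(1)$ rounds for $\beta\le2$}\label{sec:dense}
For $\beta\le2$ the graph is no longer sparse, and gathering is fast. As usual in the study of distances in these graphs \cite{CL02}, we route through the core of heavy vertices.

\begin{theorem}\label{thm:dense}
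Let $1<\beta\le2$ and $b>0$ be constants. With probability $1-O(n^{-b})$, every component of $G_{sf}(\beta)$ has diameter $O(1)$. Hence a deterministic LOCAL algorithm computes an MIS in $O(1)$ rounds with this probability.
\end{theorem}
\begin{proof}
Since $\beta\le2$, we have $w_i\ge n/i$. Let $m=\lfloor\sqrt n\rfloor$ and $K=\{1,\dots,m\}$. Each pair in $K$ is an edge with probability at least $c_1$. So, except with probability at most $m^2(1-c_1^2)^{m-2}$, every two vertices of $K$ have a common neighbor.

Call a vertex \emph{remote} if it lies outside $K$ and has no neighbor in $K$. For $v\notin K$ and $i\in K$ we have $p_{vi}\ge c_1\min\{1,w_v/i\}$. Therefore
\[
\Pr[v\text{ is remote}]\le\exp\Big(-c_1\sum_{i=1}^m\min\{1,w_v/i\}\Big)\le e^{-c_1\ln(m+1)}\le n^{-c_1/2}.
\]
If $w_v\ge\ln^2n$, the sum is at least $\lfloor\ln^2n\rfloor$. So with probability $1-n^{-\omega(1)}$, every remote vertex has weight less than $\ln^2n$.

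Put $\ell=\lceil2(b+2)/c_1\rceil$. For a path outside $K$, the presence of its edges and the remoteness of its vertices depend on disjoint sets of pairs. Hence the expected number of paths on $\ell$ remote vertices of weight less than $\ln^2n$ is at most
\[
n^\ell\Big(\frac{c_2\ln^4n}{n}\Big)^{\ell-1}n^{-c_1\ell/2}=n^{1-c_1\ell/2+o(1)}=O(n^{-b}).
\]

Outside these exceptional events, any two vertices that are not remote are at distance at most $4$, and no path consists of $\ell$ remote vertices. Consider a shortest path. If all its vertices are remote, it has fewer than $\ell$ of them. Otherwise, fewer than $\ell$ vertices precede its first non-remote vertex, and fewer than $\ell$ follow its last one. In both cases its length is at most $2\ell+2$. Every vertex therefore learns its whole component in $O(1)$ rounds. All vertices of the component then compute the same MIS, greedily in order of identifiers.
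\end{proof}

\section{Conclusion and future works}\label{sec:end}
On inhomogeneous random graphs with power-law weights, computing an MIS w.h.p.\ takes $(1+o(1))\ln\ln n/\ln\ln\ln n$ rounds for every fixed $\beta>2$. Neither randomness nor long messages change the leading term. For $1<\beta\le2$, a constant number of LOCAL rounds is enough.

Our bounds determine the order $L\ln\ln L/\ln^2L$ of the second term, but not its coefficient. The algorithm of Section~\ref{sec:dense} uses long messages, and we have not determined the CONGEST complexity for $\beta\le2$. It would also be interesting to find the leading constant for maximal matching, and for MIS in models without vertices of degree one, where Phase I has no effect.

\end{document}
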